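# A Framework for Constraint-based Causal Learning with the Fewest Oracle Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of Teh, Sadeghi and Soo gives the condition under which a constraint-based algorithm is correct, provided that an oracle decides every conditional independence. Without regularity assumptions, data cannot supply such an oracle. We determine exactly how much of it is needed. Suppose that an algorithm sees an i.i.d. sample, asks the oracle $q$ questions and returns $L$ Markov equivalence classes. For every property, we express the best worst-case asymptotic probability of returning the true class as the value of a finite game on chains of independence structures. Under faithfulness or the sparsest Markov representation assumption on $n$ nodes, this probability is $\min\{1,\,2^qL/(\binom{n-1}{2}+1)\}$, for directed acyclic graphs and for maximal ancestral graphs. Hence about $2\log_2 n$ queries are necessary and sufficient for correctness. With no queries, the shortest list that eventually contains the truth has $\binom{n-1}{2}+1$ classes. These lower bounds hold even for continuous, nearly uniform densities.

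**Keywords:** Causal Discovery; Conditional Independence; Graphical Models

## 1 Introduction

Constraint-based causal discovery seeks a causal graph, up to Markov equivalence, from the conditional independencies of an observed distribution (Spirtes et al. 2001). Each algorithm needs a condition linking the distribution to the true graph. The classical one is faithfulness, and the sparsest Markov representation (SMR) assumption of Raskutti and Uhler (2018) is weaker. Teh et al. (2024) unified such results by describing an algorithm through a property of its outputs. Their main theorem says that the algorithm is correct when the true graph has the property and the property singles out one Markov equivalence class.

That theorem assumes a conditional independence oracle, which more data cannot replace. Shah and Peters (2020) showed that a test of conditional independence with uniform level has no power. Boeken et al. (2026) ruled out pointwise consistent finite-precision tests, and Sutherland (2026) ruled out pointwise consistent tests in general, even for continuous densities. Positive results restrict the distribution, for example to categorical variables (Lin and Zhang 2020) or to equicontinuous densities (Boeken et al. 2024). Another line of work counts oracle queries in the absence of a sample, where exponentially many can be needed (Zhang et al. 2024, Franquesa Monés et al. 2026).

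We leave the distribution unrestricted and ask how much of the oracle is still needed once a sample is available. The answer is that an unlimited sample is worth exactly one chain of independence structures that contains the true one. This gives a necessary and sufficient criterion for every property, every query budget and every output size. It has the following implications: 1.) the theorem of Teh et al. (2024) holds in the large-sample limit with at most $n+2\log_2 n$ queries, and we find the least number that gives correctness for each property; 2.) the exact correctness conditions of the PC algorithm survive with $\lceil 3\log_2 n\rceil$ queries; 3.) for faithfulness and SMR, the trade-off between queries, output size and success probability has a closed form.

Section 2 gives the background, Section 3 presents the framework, and Sections 4 and 5 apply it. Proofs are collected in the appendix.

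## 2 Preliminaries

### 2.1 Graphical Models

Let $V=\{1,\dots,n\}$ with $n\ge3$. A *distribution* $P$ is the law of an arbitrary random vector $(X_i)_{i\in V}$ with real coordinates. A *statement* is a triple $(A,B,C)$ of disjoint subsets of $V$ with $A,B\neq\emptyset$, identified with $(B,A,C)$. Its *order* is $|C|$, and it is *marginal* if $C=\emptyset$.

We write $J(P)$ for the set of statements such that $X_A$ and $X_B$ are independent given $X_C$. A set of this form is a *structure*. There are finitely many structures.

Let $\mathbb G$ be a class of graphs on $V$ with a separation criterion, such as directed acyclic graphs (DAGs), maximal ancestral graphs (MAGs) or anterial graphs. We write $J(G)$ for the separations of $G$. The *Markov equivalence class* (MEC) of $G$ consists of the graphs with the same separations.

### 2.2 Assumptions in Causal Learning Literature

A distribution $P$ is *Markovian* to $G$ if $J(G)\subseteq J(P)$, and *faithful* to $G$ if $J(G)=J(P)$. It satisfies *SMR* with respect to $G$ if it is Markovian to $G$ and every inequivalent graph in $\mathbb G$ to which it is Markovian has more edges. Faithfulness implies SMR for DAGs and for MAGs (Raskutti and Uhler 2018; Teh et al. 2024, Section 5.1).

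**Definition 1** (Property and uniqueness; Teh et al. 2024). A *property* $\mathcal A$ is a relation, written $\mathcal A(P,G)=\top$, that depends on $P$ only through $J(P)$. Let $\mathcal A[J]$ be the set of MECs that contain a graph $G$ with $\mathcal A(P,G)=\top$ when $J(P)=J$. We write $U_{\mathcal A}(P)=\top$ if $\mathcal A[J(P)]$ has at most one member. A *class property* is one that is constant on MECs.

Theorem 1 of Teh et al. (2024) states that an oracle algorithm whose outputs have property $\mathcal A$ is correct whenever the true graph $G_0$ satisfies

$$\mathcal A(P,G_0)=\top\quad\text{and}\quad U_{\mathcal A}(P)=\top. \tag{1}$$

The converse holds for a class property if the algorithm returns all graphs with that property.

### 2.3 General Setting for Causal Learning

Fix a set $\mathcal O$ of statements whose truth values are supplied for free, for instance the low-order statements for which one trusts a test. The main case is $\mathcal O=\emptyset$.

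**Definition 2** (Algorithm and guarantee). A *$(q,L)$-algorithm* receives $N$ independent observations from $P$ and the set $J(P)\cap\mathcal O$. It asks, adaptively, whether at most $q$ statements belong to $J(P)$, and returns at most $L$ MECs. It may be any measurable rule and may be randomised. Its *guarantee* for $\mathcal A$ is

$$\inf_{\mathcal A(P,G_0)=\top}\ \liminf_{N\to\infty}\ \Pr(\text{the MEC of }G_0\text{ is returned}),$$

where an empty infimum is $1$. The algorithm is *correct* at $(P,G_0)$ if, almost surely for all large $N$, it returns the MEC of $G_0$ and no other.

## 3 Theory and Framework

A finite sample sees each variable only at a finite resolution. We first describe what a structure can look like at such a resolution.

**Definition 3** (Imitation). A structure $J'$ *imitates* the distribution of $X$ if the following holds for every $\varepsilon>0$ and all measurable maps $\alpha_i$ into finite sets. There are a vector $Y$ with structure $J'$ and measurable maps $\beta_i$ into the same sets such that the laws of $(\alpha_i(X_i))_{i\in V}$ and $(\beta_i(Y_i))_{i\in V}$ are within $\varepsilon$ in total variation. We say that $J'$ *imitates* a structure $J$ if it imitates some distribution with structure $J$.

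**Definition 4** (Imitation chain). An *imitation chain* is a sequence of structures $J_1\subsetneq\dots\subsetneq J_r$ that have the same intersection with $\mathcal O$ and are all imitated by $J_r$.

For the structures of ancestral graphs, Section 3.1 reduces this notion to a graphical one.

**Definition 5** (Value of a chain). A *scheme* cuts a chain into at most $2^q$ intervals and assigns at most $L$ MECs to each. It *covers* a pair $(l,c)$ if the MEC $c$ is assigned to the interval containing $J_l$. The *value* of the chain is

$$\max_{\text{random schemes}}\ \min_{(l,c):\,c\in\mathcal A[J_l]}\ \Pr\big((l,c)\text{ is covered}\big),$$

where an empty minimum is $1$.

**Theorem 1** (Framework). *Let $\mathcal A$ be any property, and let $q\ge0$ and $L\ge1$.*

1. *The largest guarantee of a $(q,L)$-algorithm for $\mathcal A$ exists and equals the least value of an imitation chain.*
2. *It equals $1$ if and only if every imitation chain can be cut into at most $2^q$ intervals, on each of which $\bigcup_l\mathcal A[J_l]$ has at most $L$ members. In that case there is a deterministic $(q,L)$-algorithm whose output, for every $P$, almost surely contains $\mathcal A[J(P)]$ for all large $N$.*

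Let $\Lambda(\mathcal A)$ be the greatest length of an imitation chain in which each $\mathcal A[J_l]$ is a single MEC and consecutive members have different MECs.

**Corollary 1** (Correctness with the fewest queries). *There is a $(q,1)$-algorithm that is correct whenever (1) holds if and only if*

$$2^q\ge\Lambda(\mathcal A).$$

*For every property, $n+2\log_2n$ queries suffice. For a class property, they also suffice to make (1) necessary for correctness.*

*Remark 1.* If $\mathcal O$ contains every statement, each imitation chain has one member and $\Lambda(\mathcal A)\le1$. This is the setting of Teh et al. (2024). ◊

Theorem 1 rests on two matching propositions.

**Proposition 1** (A sample yields a chain). *There is a measurable function of the sample and of $J(P)\cap\mathcal O$ whose value is either an imitation chain or empty and which, for every $P$, almost surely contains $J(P)$ for all large $N$.*

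**Proposition 2** (A sample cannot separate a chain). *Let $J_1\subsetneq\dots\subsetneq J_r$ be an imitation chain. Let $\phi_{l,N}$ be measurable $[0,1]$-valued functions of $N$ observations with $\sum_l\phi_{l,N}\le v$. If $\liminf_N E_P\phi_{l,N}\ge\gamma_l$ whenever $J(P)=J_l$, then $\sum_l\gamma_l\le v$.*

*Remark 2.* The chain comes from varying the threshold on a consistent measure of conditional dependence. A measure that needs no regularity was given by Azadkia and Chatterjee (2021), and threshold paths for PC appear in Huang and Zhou (2021). Searching a chain by bisection is familiar from bounded query classes (Beigel 1991). Our use of Baire category follows Dembo and Peres (1994) and Boeken et al. (2026). Hiding information in remote digits follows Shah and Peters (2020). ◊

**Example 1** (One statement). Let $n=3$, $\mathcal O=\emptyset$ and $J'=J(1\leftarrow3\to2)$. Given any $X$, append $X_1$ and $X_2$ to $X_3$. Then append, coordinate by coordinate, an independent vector with structure $J'$. The result has structure $J'$, so $\emptyset\subsetneq J'$ is an imitation chain. Under faithfulness with $q=0$ and $L=1$, its value is $1/2$. This case is the known impossibility of consistent testing (Sutherland 2026). ◊

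### 3.1 Recognising Imitation Chains

**Definition 6** (Tame structures). A structure $J$ is *tame* if, for some $d$, there are densities on $[0,1]^V$ with structure $J$ that are trigonometric polynomials of degree at most $d$ in each variable and are arbitrarily close to $1$ in supremum norm.

**Proposition 3** (Graphs are tame). *For every ancestral graph $G$, and in particular every DAG, $J(G)$ is a tame structure. Intersections of tame structures are tame.*

**Theorem 2** (Framework for tame structures).

1. *Let $J\subseteq J'$ be structures. If $J'$ imitates $J$, they have the same marginal statements. The converse holds if $J$ is tame.*
2. *Let $0<\eta<1$. The value of an imitation chain of tame structures bounds the guarantee of every $(q,L)$-algorithm, even if the infimum in Definition 2 is restricted to continuous densities on $[0,1]^V$ with values in $[1-\eta,1+\eta]$.*

**Example 2** (Some properties need $n-2$ queries). Let $\mathcal O=\emptyset$. For $|S|\ge2$, let $J^S$ be the structure of the density $1+t\prod_{i\in S}\cos2\pi x_i$, where $0<t<1$. It is tame, and it omits $(i,j,C)$ exactly when $\{i,j\}\subseteq S\subseteq\{i,j\}\cup C$.

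The intersection of $J^S$ over all pairs $S\ne\{1,2\}$ consists of the statements $(1,2,C)$. Intersect it successively with $J^{\{1,2\}\cup C}$, taking the nonempty sets $C$ in order of decreasing size. Each step removes one statement, which is not marginal. This gives an imitation chain of length $2^{n-2}$. A property that alternates between two MECs along it needs $n-2$ queries, so the general bound in Corollary 1 is sharp up to $O(\log n)$. ◊

**Example 3** (Tameness cannot be dropped). Take six variables: independent fair bits $U_1,U_2,U_3$, and $X_i=(U_j)_{j\ne i}$ for $i=1,2,3$. Let $J'$ be their structure. Let $J$ be the structure obtained by appending one further independent fair bit, the same each time, to $X_1$, $X_2$ and $X_3$.

Then $J\subsetneq J'$, and they have the same marginal statements. We show in the appendix that $J'$ does not imitate $J$. By Proposition 1, data alone can therefore tell these two structures apart. ◊

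## 4 Applications to DAGs

The following chain supplies our lower bounds.

**Example 4** (A long faithful chain). Let $0\le k\le n-2$, and suppose that $\mathcal O$ contains only statements of order at most $k$. Start with the DAG that has $i\to j$ whenever $i<j$ and $i\le k+1$. Add the $\binom{n-k-1}{2}$ missing edges $i\to j$, $i<j$, one at a time.

In each of these DAGs, nonadjacent nodes have at least $k+1$ common parents, so no separation has order at most $k$. By Proposition 3 and Theorem 2, their structures, in reverse order, form an imitation chain of length

$$\Lambda_{n,k}=\binom{n-k-1}{2}+1. \qquad ◊$$

### 4.1 Exact Correctness Conditions for the PC Algorithm

Teh et al. (2024, Section 4.2) describe three versions of PC by class properties $\mathcal V_1,\mathcal V_2,\mathcal V_3$, the last being conservative PC. For distinct nodes $i,j,m$, say that $\mathrm{in}(i,j;m)$ holds if $(i,j,C)\in J(P)$ for some $C$ containing $m$. Define $\mathrm{out}(i,j;m)$ in the same way with $C$ omitting $m$.

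All three properties require that $i$ and $j$ be nonadjacent exactly when $(i,j,C)\in J(P)$ for some $C$. For each path $i\sim m\sim j$ with nonadjacent ends, they also require the following.

- $\mathcal V_1$: the path is a non-collider if and only if $\mathrm{in}(i,j;m)$.
- $\mathcal V_2$: the path is a collider if and only if $\mathrm{out}(i,j;m)$.
- $\mathcal V_3$: a non-collider satisfies $\mathrm{in}(i,j;m)$, and a collider satisfies $\mathrm{out}(i,j;m)$.

**Proposition 4** (PC with logarithmically many queries). *Let $\mathcal O=\emptyset$ and $\mathcal A\in\{\mathcal V_1,\mathcal V_2,\mathcal V_3\}$. There is an algorithm with $\lceil3\log_2n\rceil$ queries that is correct if and only if (1) holds. Every algorithm that is correct whenever (1) holds needs at least $\log_2\Lambda_{n,0}$ queries.*

## 5 Applications to Minimality

### 5.1 Faithfulness and the Sparsest Markov Representation

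**Theorem 3** (Exact trade-off). *Let $\mathbb G$ be the DAGs, and let $\mathcal A$ be any property that is implied by faithfulness and implies SMR. Let $\mathcal O$ be the set of statements of order at most $k$, where $0\le k\le n-2$, or let $\mathcal O=\emptyset$ and $k=0$. The largest guarantee of a $(q,L)$-algorithm is*

$$\min\left\{1,\ \frac{2^qL}{\binom{n-k-1}{2}+1}\right\}.$$

*For $k=0$, the same holds for MAGs. The answer is unchanged if only continuous densities with values in $[1-\eta,1+\eta]$ are admitted.*

For instance, on $100$ nodes, $13$ queries recover the true MEC under SMR for every distribution, and $12$ do not. Without queries, a list of $4852$ classes suffices and a list of $4851$ does not. Weakening faithfulness to SMR costs nothing in either resource.

### 5.2 Including Background Knowledge

**Proposition 5** (Knowledge in place of queries). *Let $\mathcal O=\emptyset$.*

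1. *Suppose that $P$ is faithful to a graph in a known nonempty set $\mathcal E$ of ancestral graphs. The largest guarantee is $\min\{1,2^qL/h\}$, where $h$ is the greatest length of a chain $J(G_1)\subsetneq\dots\subsetneq J(G_h)$ of graphs in $\mathcal E$ with the same marginal separations.*
2. *If the number of edges of $G_0$ is known, there is an algorithm that is correct under SMR and makes no queries.*

## 6 Summary and Discussion

The design paradigm of Teh et al. (2024) selects a property and reads off its correctness condition. Theorem 1 lets one also read off the least use of the oracle that the condition allows, and gives an algorithm that attains it. The algorithm estimates a chain from the data and searches it by bisection.

Our guarantees are pointwise and asymptotic, with no claim about rates or running time. The general algorithm is measurable, but we do not claim that it is computable. We have no combinatorial description of imitation beyond tame structures, and Example 3 shows that marginal statements alone cannot provide one.

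## Appendix: Proofs

Applying a Borel injection to each coordinate preserves structures, so we may use any standard Borel coordinate spaces. To *juxtapose* countably many independent random vectors is to collect their $i$th coordinates into one, for each $i$. Their conditional laws given the $C$-coordinates multiply. Hence

$$\text{the structure of a juxtaposition is the intersection of the structures.} \tag{2}$$

Until Lemma 4, identify $\mathbb R$ with $\{0,1\}^{\mathbb N}$ by a Borel isomorphism. Let $P^{[m]}$ be the law of the first $m$ digits of every coordinate. Put

$$\rho(P,Q)=\sum_{m\ge1}2^{-m}\|P^{[m]}-Q^{[m]}\|_1,\qquad \mathcal P_J=\{P:J(P)=J\}.$$

**Lemma 1.** *A structure $J'$ imitates $P$ if and only if $\rho(P,\mathcal P_{J'})=0$. Every nonempty subchain of an imitation chain is an imitation chain.*

*Proof.* Suppose that $J'$ imitates $P$, and let $\alpha_i$ read the first $m$ digits. Prefix the string $\beta_i(Y_i)$ to $Y_i$. The new vector has structure $J'$, and its first $m$ digits have law within $\varepsilon$ of $P^{[m]}$. So the distance is zero.

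Conversely, each $\alpha_i(X_i)$ agrees, outside an event of arbitrarily small probability, with a function $\beta_i$ of finitely many digits. Use these functions and a law in $\mathcal P_{J'}$ close enough to $P$.

Finally, if $J'$ imitates $P$, so does every structure $J''\subseteq J'$: juxtapose $Y$ with a vector of structure $J''$ and use (2). This proves the claim about subchains. ∎

**Proof of Proposition 1.** Let $\hat P_N$ be the empirical law and $m_N=\max\{1,\lfloor(\log_2N)/(4n)\rfloor\}$. For large $N$ there are at most $N^{1/4}$ cells at resolution $m_N$. Apply Hoeffding's inequality with deviation $N^{-1/3}$ to each cell. By the Borel–Cantelli lemma, almost surely for large $N$,

$$\|\hat P_N^{[m_N]}-P^{[m_N]}\|_1\le N^{-1/12}. \tag{3}$$

Thus $\rho(\hat P_N,P)\le\varepsilon_N:=N^{-1/12}+2^{1-m_N}$. Let $\mathcal C(P)$ be the set of structures that imitate $P$. By Lemma 1, it eventually equals

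$$\hat{\mathcal C}_N=\{J':\rho(\hat P_N,\mathcal P_{J'})\le\varepsilon_N\}.$$

Next fix a statement $s=(A,B,C)$ and put

$$D_{k,m}(P)=\sum_{a,b,c}\big|P(a,b,c)-P(a,c)P(b\mid c)\big|.$$

Here $a,b$ range over the first $k$ digits of $X_A,X_B$, and $c$ ranges over the first $m$ digits of $X_C$. This quantity is nondecreasing in $k$. By martingale convergence, as $m\to\infty$ it tends to

$$E\sum_{a,b}\big|P(a,b\mid X_C)-P(a\mid X_C)P(b\mid X_C)\big|.$$

These limits vanish for all $k$ exactly when $s\in J(P)$.

Set $T(s)=\inf_{k\le m}\{D_{k,m}(P)+1/k\}$. If $s\in J(P)$, then $T(s)=0$. Otherwise there are $\delta>0$ and $k_0\le m_0$ such that $D_{k_0,m}(P)\ge\delta$ for all $m\ge m_0$, and so $T(s)\ge\min\{\delta,1/m_0\}>0$.

For laws $P,Q$ of $(a,b,c)$, the triangle inequality gives

$$\|P_{AC}P_{B|C}-Q_{AC}Q_{B|C}\|_1\le\|P_{AC}-Q_{AC}\|_1+\|P_C-Q_C\|_1+\|P_{BC}-Q_{BC}\|_1.$$

Hence $D_{k,m}$ is $4$-Lipschitz in $\ell^1$. By (3), almost surely,

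$$T_N(s):=\min_{k\le m\le m_N}\{D_{k,m}(\hat P_N)+1/k\}\longrightarrow T(s).$$

It follows that $J(P)$ is eventually one of the nested sets $\{s:T_N(s)<t\}$, $t\ge0$. Retain those sets that agree with $J(P)$ on $\mathcal O$ and equal $J(Q)$ for some $Q$ with $\mathcal C(Q)=\hat{\mathcal C}_N$. Eventually $J(P)$ is retained. Since $J(Q)\in\mathcal C(Q)$ always holds, the largest retained set belongs to $\hat{\mathcal C}_N$ and so imitates all the others. ∎

For Proposition 2 we need two lemmas. Let $K=(\mathbb N\cup\{\infty\})^{\mathbb N}$, with the product of the one-point compactification topologies. Call a point of $K$ *finite* if none of its entries is $\infty$. The finite points form a dense $G_\delta$, and the other points are dense too. The *type* of $a=(a_1,\dots,a_{r-1})\in K^{r-1}$ is the least $l$ for which $a_l$ is not finite, or $r$ if there is none.

**Lemma 2.** *Let $h_{l,N}$, $1\le l\le r$, be continuous functions on $K^{r-1}$ with $\sum_lh_{l,N}\le v$. If $\liminf_Nh_{l,N}(a)\ge\gamma_l$ whenever $a$ has type $l$, then $\sum_l\gamma_l\le v$.*

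*Proof.* Fix $\varepsilon>0$ and treat $l=r,\dots,1$ in turn. At step $l$, the blocks $a_l,\dots,a_{r-1}$ have been fixed and are not finite. The other blocks range over a nonempty open box in $K^{l-1}$, initially the whole space.

The points of this box whose blocks are all finite have type $l$ and form a dense $G_\delta$. They are covered by the closed sets

$$F_m=\{h_{l,N}\ge\gamma_l-\varepsilon\text{ for all }N\ge m\}.$$

By Baire's theorem, some $F_m$ contains a nonempty open sub-box. If $l>1$, fix a non-finite $a_{l-1}$ in its last side and continue with the remaining sides.

At the resulting point, $h_{l,N}\ge\gamma_l-\varepsilon$ for all $l$ and all large $N$. Hence $\sum_l\gamma_l\le v+r\varepsilon$. ∎

**Lemma 3.** *There is a random transformation $P\mapsto P^\pi$ such that $J(P^\pi)=J(P)$ for all $P$ and $\pi$, and such that $P\mapsto E_\pi E_{P^\pi}\phi$ is $\rho$-continuous for every measurable $[0,1]$-valued function $\phi$ of $N$ observations.*

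*Proof.* Let $\pi_{i,m}:\{1,\dots,2^m\}\to\{0,1\}$ be independent uniformly random functions. For each observation, draw fresh independent uniform variables $\xi_{i,m}\in\{1,\dots,2^m\}$. Write $X_{i,m}$ for the $m$th digit of $X_i$, and let

$$X_i^\pi=\big(\xi_{i,m},\ X_{i,m}+\pi_{i,m}(\xi_{i,m})\bmod2\big)_{m\ge1}.$$

For fixed $\pi$ this is a bijective function of $(X_i,\xi_i)$, so (2) gives $J(P^\pi)=J(P)$.

With probability at least $1-n\binom N22^{-m_0}$, the $N$ values of $\xi_{i,m}$ are distinct for every $i$ and every $m>m_0$. Conditionally on such values, the added bits beyond level $m_0$ are fair, mutually independent and independent of everything else. Setting the digits of $X$ beyond $m_0$ to zero therefore changes $E_\pi E_{P^\pi}\phi$ by at most $n\binom N22^{-m_0}$. After this change the expectation is a polynomial in $P^{[m_0]}$. The original function is thus a uniform limit of continuous functions. ∎

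**Proof of Proposition 2.** The case $r=1$ is immediate. Otherwise, for each $l<r$, Lemma 1 gives laws $Q_{l,j}\in\mathcal P_{J_r}$ that converge as $j\to\infty$ to some $Q_{l,\infty}\in\mathcal P_{J_l}$.

For $a\in K^{r-1}$, let $P_a$ be the juxtaposition of the laws $Q_{l,a_{l,k}}$ over $l<r$ and $k\ge1$, with digits interleaved in a fixed way. By (2), $J(P_a)=J_l$ when $a$ has type $l$. The map $a\mapsto P_a$ is continuous, since finitely many digits involve finitely many factors.

By Lemma 3 and Fatou's lemma, the functions $h_{l,N}(a)=E_\pi E_{P_a^\pi}\phi_{l,N}$ satisfy the hypotheses of Lemma 2. ∎

**Proof of Theorem 1.** *The algorithm.* Compute the chain of Proposition 1, returning nothing if it is empty. Draw a random scheme that attains its value. When $J(P)$ is in the chain, querying a statement in $J_{l+1}\setminus J_l$ reveals on which side of that cut it lies. So $q$ queries locate its interval by bisection. Return the MECs assigned to that interval. The guarantee is at least the least value of a chain.

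*The converse.* Fix an algorithm with guarantee $\gamma$ and a chain of value $v<1$. By the minimax theorem, there is a probability vector $\mu$ on the pairs $(l,c)$ with $c\in\mathcal A[J_l]$ such that every scheme covers $\mu$-mass at most $v$. For a sample $x$, put

$$\phi_{l,N}(x)=\sum_c\mu(l,c)\Pr(c\text{ is returned on }x\text{ when all answers follow }J_l).$$

Fix $x$ and the internal randomness. The free answers do not depend on $l$, so the algorithm is one binary decision tree of depth at most $q$. Each answer is monotone in $l$, so the indices reaching a given leaf form an interval. The tree therefore defines a scheme, and $\sum_l\phi_{l,N}\le v$. Proposition 2 with $\gamma_l=\gamma\sum_c\mu(l,c)$ gives $\gamma\le v$.

*Part 2.* There are finitely many schemes and pairs, so a chain has value $1$ exactly when a single scheme covers all pairs. Using such schemes makes the algorithm deterministic, and Proposition 1 gives the almost sure claim. ∎

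**Proof of Corollary 1.** Apply Theorem 1 with $L=1$ to the conjunction of $\mathcal A$ and $U_{\mathcal A}$. Members of a chain that carry no MEC can be deleted. The least number of intervals is then the number of runs of equal MECs. By Lemma 1, the largest possible number of runs is $\Lambda(\mathcal A)$.

By decomposition, weak union and contraction, a structure is determined by its statements $(i,j,C)$. A chain thus has at most $\binom n22^{n-2}+1\le n^22^{n-3}$ members. Bisection finds $J(P)$ itself, almost surely for large $N$, with at most $n+2\log_2n$ queries. Return $\mathcal A[J(P)]$ if it is a single MEC, and nothing otherwise. For a class property this is correct exactly when (1) holds. ∎

We now work on the circle $\mathbb T=\mathbb R/\mathbb Z$. For a density $p$ and a statement $s=(A,B,C)$, put

$$\Delta_s(p)=p_{A\cup B\cup C}\,p_C-p_{A\cup C}\,p_{B\cup C}.$$

The statement holds exactly when $\Delta_s(p)=0$ almost everywhere. The next lemma uses classical Riesz products to realise (2) with continuous densities.

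**Lemma 4.** *Let $I_1,I_2,\dots$ be disjoint finite sets. Let $w_k$ be a trigonometric polynomial density on $(\mathbb T^{I_k})^V$, with $\sum_k\|w_k-1\|_\infty<\infty$. For $u\in I_k$, let $d_u\ge1$ bound the degree of $w_k$ in each variable. Suppose that positive integers $M_u$ satisfy, in some enumeration,*

$$M_u>4\sum_{u'<u}d_{u'}M_{u'}. \tag{4}$$

*Then $f(x)=\prod_kw_k\big((M_ux_i)_{u\in I_k,\,i\in V}\big)$ is a continuous density with structure $\bigcap_kJ(w_k)$.*

*Proof.* By (4), a finite sum $\sum_u\nu_uM_u$ with integers $|\nu_u|\le2d_u$ determines the $\nu_u$. Expand a partial product in characters. Integrating out $x_i$ retains exactly the terms in which every factor is constant in its $i$th block. So each marginal is the product of the corresponding marginals of the $w_k$, with the same substitution. This passes to $f$ by uniform convergence. In particular $\int f=1$, and a statement common to all the $w_k$ holds for $f$.

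Conversely, both terms of $\Delta_s(w_k)$ have integral $b_k=\int(w_k)_C^2\ge1$, and $\prod_kb_k<\infty$. For $|\nu_{i,u}|\le2d_u$, the Fourier coefficient of $\Delta_s(f)$ at $(\sum_{u\in I_k}\nu_{i,u}M_u)_{i\in V}$ is therefore

$$\widehat{\Delta_s(w_k)}(\nu)\prod_{k'\ne k}b_{k'}.$$

If $\Delta_s(f)=0$, then every $\Delta_s(w_k)$ vanishes. ∎

**Proof of Proposition 3.** Every DAG has a faithful distribution on binary variables (Meek 1995; Boeken et al. 2024, Theorem 5). Represent each bit by a uniform point in the corresponding half of $\mathbb T$. This gives a faithful density $\prod_ik_i(x_i\mid x_{\mathrm{pa}(i)})$ with $0\le k_i\le2$.

Replace each $k_i$ by its Fejér means. These are conditional densities, are bounded by $2$, and converge to $k_i$ in $L^1$. Each $\Delta_s$ then converges in $L^1$, so the product is faithful for some finite degree.

Following the interpolation of Boeken et al. (2024), replace the resulting kernels by $1+t(k_i-1)$. The coefficients of $\Delta_s$ are polynomials in $t$. Hence the product is faithful for all but finitely many $t\in(0,1)$, and it tends uniformly to $1$ as $t\to0$.

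For an ancestral graph $G$, there is a DAG on a larger set $V\cup H\cup S$ in which $A$ and $B$ are separated by $C\cup S$ exactly when $(A,B,C)\in J(G)$ (Richardson and Spirtes 2002, Theorem 4.18 and Section 6). Take the densities above for this DAG, integrate out $x_H$, and condition on a value $x_S$. A nonzero trigonometric polynomial remains nonzero in the other variables for almost every $x_S$. Almost every value therefore gives structure $J(G)$. The degree stays bounded and the densities still tend to $1$.

The claim about intersections follows from Lemma 4 with two factors and fixed $M_u$. ∎

The next lemma is the main step towards Theorem 2. A related local comparison near the uniform distribution, for margins of Bayesian networks, is due to Evans (2018).

**Lemma 5.** *Let $J$ be tame, and let $J'$ be a structure with the same marginal statements. There is a vector $((X_i,Y_i))_{i\in V}$ with structure $J'$ such that $X$ has structure $J$. If $J'$ is also tame, its density can be taken to be a trigonometric polynomial arbitrarily close to $1$.*

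*Proof.* The joint cumulant of bounded variables $(W_i)_{i\in S}$ is

$$\kappa=\sum_\sigma c_\sigma\prod_{B\in\sigma}E\prod_{i\in B}W_i,\qquad c_\sigma=(-1)^{|\sigma|-1}(|\sigma|-1)!,$$

where $\sigma$ ranges over the partitions of $S$. It is multilinear and additive over independent vectors. It vanishes if the variables split into two independent groups. The cumulants of subfamilies determine $E\prod_{i\in S}W_i$.

Fix a law $Q$ with structure $J'$. Call a nonempty set $S$ *connected* if it is not $A\cup B$ for any $(A,B,\emptyset)\in J'$. Let $b$ be the number of partitions of $V$.

*Step 1: a nonzero cumulant on each connected set.* Let $S$ be connected, and put $Q_\sigma=\bigotimes_{B\in\sigma}Q_B$. For each nontrivial partition $\sigma$ we have $Q_\sigma\ne Q_S$. Choose a bounded $F_\sigma$ with integral $0$ under $Q_\sigma$ and $1$ under $Q_S$. Evaluate these functions on separate copies among $b$ copies, and multiply them. The product has integral $1$ under the signed measure $\sum_\sigma c_\sigma Q_\sigma^{\otimes b}$, so this measure is nonzero.

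Some product $\prod_{i\in S}g_{S,i}$ therefore has integral $1$ under it, where $g_{S,i}$ is a bounded function of the $i$th coordinates of the $b$ copies. This integral is the cumulant of $(g_{S,i})_{i\in S}$ under $Q^{\otimes b}$. If $Q$ lives on $\mathbb T^V$, the $g_{S,i}$ can be chosen to be real trigonometric polynomials.

*Step 2: matching a target density.* Let $d$ be as in Definition 6 for $J$. Let $e_1,\dots,e_{2d}$ be the nonconstant functions of degree at most $d$ in the real orthonormal trigonometric basis.

For every connected $S$ and every $\nu\in\{1,\dots,2d\}^S$, take $b$ fresh independent copies of $Q$. Let $g_{S,\nu,i}$ be $g_{S,i}$ evaluated on them. Let $Y$ be the juxtaposition of all these copies. Given real parameters $\theta_{S,\nu}$, choose numbers $t_{S,\nu,i}$, $i\in S$, of modulus $|\theta_{S,\nu}|^{1/|S|}$ and with product $\theta_{S,\nu}$. Put

$$Z_{i,m}=\sum_{(S,\nu):\ i\in S,\ \nu_i=m}t_{S,\nu,i}\,g_{S,\nu,i}.$$

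Given $Y$, draw the $X_i$ independently with densities $1+\sum_mZ_{i,m}e_m$. These are positive when $\theta$ is small.

The $i$th density depends only on $Y_i$. Hence the conditional law of $(X,Y)_{A\cup B}$ given $(X,Y)_C$ factorises exactly when that of $Y_{A\cup B}$ given $Y_C$ does. The joint structure is therefore $J'$.

The density of $X$ has degree at most $d$, and $E\prod_{i\in S}e_{\nu_i}(X_i)=E\prod_{i\in S}Z_{i,\nu_i}$. Thus the cumulant of $(e_{\nu_i}(X_i))_{i\in S}$ is zero when $S$ is not connected. For connected $S$, additivity shows that it is

$$\theta_{S,\nu}+\sum_{S'\supsetneq S,\ \nu'|_S=\nu}\kappa(g_{S',i}:i\in S)\prod_{i\in S}t_{S',\nu',i}, \tag{5}$$

where $S'$ ranges over connected sets.

Let $p$ be a density with structure $J$ as in Definition 6. Its cumulants also vanish on sets that are not connected, because the marginal statements agree. Equate (5) to the corresponding cumulant of $p$, and solve for $\theta$ in order of decreasing $|S|$. As $p\to1$ these cumulants tend to zero, and by induction so does $\theta$. For $p$ close enough to $1$, the construction is therefore valid and $X$ has density exactly $p$.

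Finally, suppose that $J'$ is tame. The number of copies is bounded in terms of $n$ and $d$ alone. Choose first a trigonometric polynomial density for $Q$ close enough to $1$, then the $g_{S,i}$, and then $p$. The joint density is a trigonometric polynomial as close to $1$ as required. ∎

**Proof of Theorem 2.** *Part 1.* Marginal independence passes to coordinatewise functions and to limits of laws on a finite set. So if $J'$ imitates $J$, its marginal statements belong to $J$. Together with $J\subseteq J'$, this proves the first claim. The converse follows from Lemma 5, with $\beta_i(X_i,Y_i)=\alpha_i(X_i)$.

*Part 2.* It suffices to prove Proposition 2 with its hypothesis restricted to the stated densities. The case $r=1$ is immediate, so assume $r\ge2$.

For $l<r$ and $k\ge1$, Lemma 5 gives a trigonometric polynomial density $w_{l,k}(x,y)$ with structure $J_r$ whose $x$-marginal $p_{l,k}$ has structure $J_l$. Choose them so that

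$$\prod_{l,k}(1+\|w_{l,k}-1\|_\infty)\le1+\eta.$$

For each $(l,k)$, reserve one multiplier for $x$ and, for every $j\in\mathbb N$, a separate set of multipliers for $y$. Choose all these countably many multipliers to satisfy (4).

For $a\in K^{r-1}$, let $f_a$ be the product in Lemma 4 with the following factors. If $a_{l,k}=j$, use $w_{l,k}$ with its $j$th set of multipliers. If $a_{l,k}=\infty$, use $p_{l,k}$. Then $f_a$ is continuous, $|f_a-1|\le\eta$, and $f_a$ has structure $J_l$ when $a$ has type $l$.

Fix a Fourier frequency and a finite partial product. By (4), a term involving $M_u$ has frequency of modulus at least $3M_u/4$ in some coordinate. Hence the coefficient at the fixed frequency is unchanged when a sufficiently large entry of $a$ is replaced by $\infty$. It is thus continuous in $a$. The partial products converge uniformly in $x$ and $a$, so every Fourier coefficient of $f_a$ is continuous in $a$.

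The $f_a$ are uniformly bounded, and trigonometric polynomials are dense in $L^1$. Therefore $h_{l,N}(a)=\int\phi_{l,N}f_a^{\otimes N}$ is continuous, and Lemma 2 applies. ∎

**Proof for Example 3.** By (2), $J$ is obtained from $J'$ by deleting the statements in which $A$ and $B$ each contain an $X$-variable and $C$ contains none. No marginal statement of $J'$ has this form. Writing $U=(U_1,U_2,U_3)$, we see that $J$ contains $X_i\perp X_j\mid X_k,U$ for distinct $i,j,k$, but not $X_1\perp X_2\mid U$.

Under any law with structure $J'$, the $U_j$ are independent. Given $U$, the $X_i$ are independent and the law of $X_i$ does not depend on $U_i$. These facts persist after conditioning on a product event $B$ for $U$.

For independent $U_j$ and nonnegative functions $f_i$ that do not depend on $U_i$, we have $Ef_1f_2f_3\le\prod_i\|f_i\|_2$ (Finner 1992; see Renou et al. 2019 for its use on networks). Apply this to the conditional probabilities of events $E_i\in\sigma(X_i)$, and use $f_i^2\le f_i$. We obtain

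$$P(B)\,P(B\cap E_1\cap E_2\cap E_3)^2\le\prod_iP(B\cap E_i).$$

Suppose that $J'$ imitates some $P$ with structure $J$. Then $P$ satisfies the same inequality. Apply martingale convergence along the digit partitions of $U$, first for events in countable generating algebras, and then approximate general events. For almost every $u$, the conditional law $P_u$ satisfies

$$P_u(E_1\cap E_2\cap E_3)^2\le\prod_iP_u(E_i)\quad\text{for all }E_i\in\sigma(X_i). \tag{6}$$

It also satisfies $X_i\perp X_j\mid X_k$ for distinct $i,j,k$.

Work under $P_u$. For bounded $g$, the variable $W=E[g(X_1)\mid X_2,X_3]$ is almost surely a function of $X_2$, and also of $X_3$. Since $X_2\perp X_3\mid X_1$, it is conditionally independent of itself given $X_1$, so it is a function of $X_1$ too. Now (6) gives $P_u(W\le t)^2\le P_u(W\le t)^3$ for all $t$. Thus $W$ is constant. Hence $X_1\perp X_2\mid U$, a contradiction. ∎

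**Proof of Proposition 4.** The set $\mathcal A[J]$ is determined by the $n(n-1)(n-2)$ predicates $\mathrm{in}$ and $\mathrm{out}$. Each changes at most once along a chain. The chain of Proposition 1 thus splits into at most $n^3$ intervals on which $\mathcal A[J]$ is constant. Locate the true interval by bisection. Return its MEC if there is exactly one, and nothing otherwise. This is correct exactly when (1) holds.

Faithfulness implies (1) for all three properties. The lower bound therefore follows from Example 4 and Corollary 1. ∎

**Proof of Theorem 3.** The chain of Example 4 carries $\Lambda_{n,k}$ different MECs, and a scheme covers at most $2^qL$ of them. Its value is at most $2^qL/\Lambda_{n,k}$. Theorems 1 and 2 give the upper bound on the guarantee, also for the restricted densities.

Now take any imitation chain and delete the members that carry no MEC. Each remaining $J_l$ has an SMR graph $G_l$. For $l<l'$ we have $J(G_l)\subseteq J_{l'}$. So $G_{l'}$ has at most as many edges as $G_l$, and equality forces Markov equivalence. Let $G_1$ and $G_r$ be the first and last of these graphs. We claim that

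$$|E(G_1)|-|E(G_r)|\le\binom{n-k-1}{2}. \tag{7}$$

The members agree on statements of order at most $k$. When $\mathcal O=\emptyset$, this follows from Theorem 2.

For DAGs, order $G_r$ topologically. Form $G^*$ by giving every node with more than $k$ parents all its predecessors as parents. This adds at most $\sum_{t=k+2}^n(t-k-2)=\binom{n-k-1}{2}$ edges.

A distribution is Markovian to a DAG if each node is independent of its other predecessors given its parents (Lauritzen et al. 1990). For $G^*$, the nontrivial statements of this kind have order at most $k$ and belong to $J_r$. They therefore belong to $J_1$. So $J(G^*)\subseteq J_1$, and (7) follows because $G_1$ is sparsest.

For MAGs with $k=0$, let the connected components of $G_r$ have sizes $n_t$. Their mutual independence is a set of marginal statements, so it holds in $J_1$. Thus $J_1$ contains the separations of a disjoint union of complete DAGs on these components. Since $G_r$ has at least $\sum_t(n_t-1)$ edges, the left side of (7) is at most $\sum_t\binom{n_t-1}{2}\le\binom{n-1}{2}$.

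By (7), the chain consists of $h\le\Lambda_{n,k}$ runs, each carrying one MEC. Choose $\min\{h,2^qL\}$ runs uniformly at random. Group the chosen runs consecutively, $L$ at a time, and extend the groups to intervals. This scheme covers each pair with probability at least $\min\{1,2^qL/\Lambda_{n,k}\}$. Theorem 1 completes the proof. ∎

**Proof of Proposition 5.** *Part 1.* By Lemma 1, Proposition 3 and Theorem 2, the imitation chains that matter are exactly the chains in the statement. Their members carry distinct MECs. The counting bound and the random scheme in the previous proof show that such a chain of length $r$ has value $\min\{1,2^qL/r\}$. Apply Theorem 1.

*Part 2.* Let $\mathcal A(P,G)=\top$ if $P$ is Markovian to $G$ and $G$ has the known number of edges. Then SMR implies (1). Moreover, $J\subseteq J'$ implies $\mathcal A[J]\subseteq\mathcal A[J']$, so $\Lambda(\mathcal A)\le1$. Apply Corollary 1. ∎
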